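# A Short Proof of the Generalization Error Bound for an SGD Family with Linear Drift and Bounded Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Mo and Yang bound the generalization error of stochastic gradient descent (SGD) near a minimum by a PAC-Bayes term for a Gaussian law, plus a correction that vanishes with the learning rate. Their argument uses the Berry–Esseen inequality and a truncation, and is repeated for singular Hessians. In this paper, we give one elementary proof for both situations. We assume a bounded loss with Lipschitz fluctuations on a compact subset of $\mathbb R^p$, a linear drift, and independent gradient noise bounded by $B$. A single induction shows that, for stable learning rates at most $\alpha$, every iterate is within Wasserstein distance $22p^{3/2}\alpha B$ of a Gaussian. For $n$ samples, the resulting correction has order $\alpha\sqrt{\log(\sqrt n/\alpha)/n}$. It does not depend on the iteration number, the Hessian or the noise covariance.

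**Keywords:** stochastic gradient descent, generalization error, Gaussian approximation, PAC-Bayes.

## 1 Introduction

PAC-Bayes bounds are easy to evaluate for Gaussian parameter distributions. However, the distribution $P$ produced by SGD with bounded noise is not Gaussian and need not have a density. Chen, Mo and Yang [1] therefore compare $P$ with the Gaussian $\hat P$ that has the same mean and the same covariance $\Sigma_S$. For a positive definite Hessian $H_S$, their bound on the gap between population and empirical risk takes the form

$$L(P)-L_S(P)\le\big[\text{PAC-Bayes bound for }\hat P\big]+C_1\alpha^2\big(K_0+K_0^{-1}\big),\tag{1}$$

$$C_1=\frac{2\tilde C\,C(\delta)\,\Gamma\operatorname{tr}(\Sigma_S^{-1})}{3\lambda_{\min}(H_S)\sqrt n},\qquad K_0=\sqrt{2\log\frac{C_2p}{C_1\alpha^2}}.$$

Here $\tilde C$ is an absolute constant, $\Gamma$ controls third moments of the noise, $C(\delta)$ controls the fluctuation of the gradients, and $C_2$ controls the size of the loss. This is their iteration-independent rate $\mathcal O\big((1+\sqrt{\log(p\sqrt n)})/\sqrt n\big)$. A parallel argument in [1] treats singular Hessians at a finite time.

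We prove one explicit inequality, Theorem 1, for both situations. The proof is simpler in three respects.

1. One Wasserstein estimate replaces Propositions 1 and 3 of [1]. It needs no characteristic functions, no central limit or Berry–Esseen theorem, and no separation of flat and curved directions.
2. The estimate holds on the whole space. The truncation, tail bound and choice of radius in Lemmas 2 and 4 of [1] disappear.
3. One monotone function replaces the convex and concave cases in Lemma 3 of [1].

We have worked from the abstract and the supplementary proofs of [1], without access to its main text. Display (1) and the assumptions below are our formulation of what those proofs assert and use. Our constants are not identical to those in (1). Section 4.3 gives the comparison and identifies two steps of the original argument that need repair.

## 2 Related Work

**Generalization bounds.** Lemma 1 below is a version of McAllester's inequality [2], with a standard proof. He, Liu and Tao [3] apply that inequality to a Gaussian model of SGD. The passage from $P$ to $\hat P$, and the bound in Lemma 3, are due to [1]. Regularity of the generalization gap is also combined with Wasserstein distances in [4, 5].

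**Gaussian approximation.** Wang et al. [6] use Stein's method to approximate the stationary law of SGD with error $\mathcal O(\alpha\log(1/\alpha))$. Seo [7] obtains $\mathcal O(\alpha)$ through blockwise replacement and contraction. These results allow nonlinear drift and Markovian noise, which ours does not, but they require a contracting drift and nondegenerate noise.

Our proof uses Lindeberg's replacement method [8], with an induction of the kind used by Bergström [9] and Bolthausen [10]. The closest results for independent sums are the logarithm-free Wasserstein bound of Raič [11], the bound for bounded summands of Zhai [12], and the covariance-free Prokhorov estimates of Zaitsev [13]. The telescoping trace is borrowed from potential arguments in online learning [14]. None of these results is used as a black box.

## 3 Preliminaries

Norms are Euclidean or operator norms. Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let $\Theta\subset\mathbb R^p$ be a compact set contained in a ball of radius $R$. For a measurable loss $\ell$, put

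$$L(\theta)=\mathbb E_z\,\ell(\theta,z),\qquad L_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \Delta=L-L_S.$$

Gaussian laws put mass outside $\Theta$, so we set $\ell(\theta,z)=\ell(\Pi\theta,z)$ there, where $\Pi$ is a Borel nearest-point map onto $\Theta$. For a distribution $Q$, we write $L(Q)$, $L_S(Q)$ and $\Delta(Q)$ for the averages over $\theta\sim Q$. The constants $G,B,\alpha>0$ below do not depend on $S$.

**Assumption 1 (loss).** The loss takes values in $[0,1]$, and $\ell(\cdot,z)-L$ is $G$-Lipschitz on $\Theta$ for every $z$.

For a differentiable loss on a convex set, the second condition holds when the single-example gradient noise $\nabla\ell(\theta,z)-\nabla L(\theta)$ is uniformly bounded by $G$.

**Assumption 2 (dynamics).** Conditionally on $S$, the point $\theta_0$ is fixed and

$$\theta_{t+1}=\theta_t-\alpha_t\big(H_S(\theta_t-\theta_S^*)+u_t\big),\qquad 0<\alpha_t\le\alpha,\qquad 0\preceq\alpha H_S\preceq2I,$$

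where the $u_t$ are independent and $\|u_t-\mathbb Eu_t\|\le B$. Either the iterates stay in $\Theta$, or $\Theta$ is convex.

Let $P$ be the law of $\theta_T$ given $S$. We allow $T=\infty$ when, given $S$, the iterates are uniformly bounded and converge in law. Let $m_S$ and $\Sigma_S$ be the mean and covariance of $P$, and let $\hat P=\mathcal N(m_S,\Sigma_S)$.

The last assumption is needed only to make the KL divergence explicit.

**Assumption 3 (covariance stability).** There are a nondegenerate Gaussian $\bar P=\mathcal N(\theta^*,\Sigma)$ and constants $a_*\in(0,1)$ and $M$, all independent of $S$, such that the eigenvalues $a_1,\dots,a_p$ of $\Sigma^{-1}\Sigma_S$ satisfy $a_i\ge a_*$ and $\mathbb E_S\sum_i(a_i-1)^2\le M$.

We use two standard facts. The first is Kantorovich–Rubinstein duality [15]: for laws with finite first moments,

$$\mathcal W(\mu,\nu):=\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\|X-Y\|=\sup_{\operatorname{Lip}(f)\le1}|\mathbb E_\mu f-\mathbb E_\nu f|.$$

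The second is Hoeffding's inequality [16]. If $\bar\xi$ is the average of $n$ independent centered variables, each ranging in an interval of length $c$, then

$$\mathbb Ee^{s\bar\xi}\le e^{s^2c^2/(8n)}\quad(s\in\mathbb R),\qquad \mathbb P(|\bar\xi|>r)\le2e^{-2nr^2/c^2}\quad(r>0).$$

## 4 Main Results

All proofs are in Appendix A. Fix $\delta\in(0,1/3)$ and put

$$K=\sqrt{\log\Big(1+\frac{2R\sqrt n}{\alpha B}\Big)+\log\frac1\delta}\ \ge1.$$

### 4.1 Gaussian Approximation

**Proposition 1.** *Under Assumption 2, $\mathcal W(P,\hat P)\le22\,p^{3/2}\alpha B$.*

### 4.2 Generalization Error Bound

The first lemma bounds the gap under $\hat P$, the second transfers the bound to $P$, and the third evaluates the divergence.

**Lemma 1.** *Let Assumption 1 hold, and let $\pi$ be a distribution independent of $S$. With probability at least $1-\delta$, every distribution $Q$ satisfies*

$$|\Delta(Q)|\le\sqrt{\frac{D_{\rm KL}(Q\|\pi)+\log(\sqrt{2n}/\delta)}{2n-1}}.$$

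**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$|\Delta(P)-\Delta(\hat P)|\le\frac{94\,p^2\alpha B\,GK}{\sqrt n}.$$

**Lemma 3.** *Under Assumption 3, with probability at least $1-\delta$,*

$$D_{\rm KL}(\hat P\|\bar P)\le\mathcal D_S:=\frac{a_*-1-\log a_*}{(1-a_*)^2}\cdot\frac M{2\delta}+\frac12(m_S-\theta^*)^\top\Sigma^{-1}(m_S-\theta^*).$$

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-3\delta$ over $S$,*

$$|L(P)-L_S(P)|\le\sqrt{\frac{\mathcal D_S+\log(\sqrt{2n}/\delta)}{2n-1}}+\frac{94\,p^2\alpha B\,GK}{\sqrt n}.\tag{2}$$

*Under Assumptions 1 and 2 alone, for any prior $\pi$ independent of $S$, (2) holds with probability at least $1-2\delta$ with $D_{\rm KL}(\hat P\|\pi)$ in place of $\mathcal D_S$.*

### 4.3 Non-degenerate and Degenerate Situations

The next statement shows that the factor $p^2$ in (2) is already contained in the constant $C_1$ of (1), when $\Gamma$ is the third-moment bound $B^3$.

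**Corollary 1 (non-degenerate situation).** *Let Assumptions 1–3 hold with $T=\infty$, $\alpha_t=\alpha$ and $\mathbb Eu_t\to0$. Suppose that $H_S\succ0$ and $\|I-\alpha H_S\|=1-\alpha\lambda_{\min}(H_S)$, as is the case when $\alpha\|H_S\|\le1$. Then $m_S=\theta_S^*$ and, with $\Gamma=B^3$ and probability at least $1-3\delta$,*

$$|L(P)-L_S(P)|\le\sqrt{\frac{\mathcal D_S+\log(\sqrt{2n}/\delta)}{2n-1}}+94\,GK\,\frac{\alpha^2\,\Gamma\operatorname{tr}(\Sigma_S^{-1})}{\lambda_{\min}(H_S)\sqrt n}.$$

This is a two-sided form of (1). When $\mathcal D_S$ and the problem parameters are treated as constants, it has order $(1+\sqrt{\log(p\sqrt n)})/\sqrt n$.

The degenerate situation needs no further argument. In Lemma 4 of [1], the correction is proportional to

$$\frac1{\sqrt n}\Big(\frac{\alpha\Gamma}{3\tilde\lambda_{\min}}+\frac{\sum_t\alpha_t^3}{\sum_t\alpha_t^2}\Big)$$

times the square root of a logarithm. We read $\tilde\lambda_{\min}$ as the least positive eigenvalue of $H_S$ and $\alpha$ as the largest learning rate. The bracket then has order $\alpha$. The correction in (2) has the same order, uniformly in $T$ and without $\tilde\lambda_{\min}$.

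**Remark 1 (constants).** We use the uniform bounds $B^3$ and $G^2$ where [1] uses a third-moment bound and a gradient variance, and our numerical constants differ. When $\Sigma_S$ has order $\alpha$, both $K$ and $K_0$ have order $\sqrt{\log(\sqrt n/\alpha)}$, with different constants inside the logarithm.

We have also corrected two apparent misprints in the supplement of [1]. Its $K_0$ contains $\alpha$, but substitution in its equation (12) requires $\alpha^2$. Its equation (21) omits the square on $1-a_*$ that appears in its equation (19).

**Remark 2 (two repairs).** Equations (3) and (24) of that supplement bound a multivariate Wasserstein distance by the distances between marginals. This step is not valid in general, since distinct laws can have the same marginals. Proposition 1 treats the joint law.

The supplement also claims that $\operatorname{Lip}(\Delta)\le C(\delta)/\sqrt n$ with probability $1-\delta$, using a pointwise Chebyshev inequality. Compactness and bounded gradients do not imply this. On $\Theta=[0,1]$, choose smooth functions $\psi_j$ supported in $(2^{-j-1},2^{-j})$, with $0\le\psi_j(\theta)\le\theta^2/2$ and $\max|\psi_j'|=1$. Let $z$ be a sequence of independent uniform signs, and put

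$$\ell(\theta,z)=\tfrac12+\sum_jz[j]\,\psi_j(\theta).$$

Almost surely all $n$ examples agree in some coordinate $j$, so $\operatorname{Lip}(\Delta)=1$ for every $n$.

Lemma 2 avoids this claim. On any event where the claim does hold on $\Theta$, the last step of our proof of Lemma 2 gives the correction $44p^{3/2}\alpha B\,C(\delta)/\sqrt n$. In the setting of Corollary 1, this is at most an absolute constant times $C_1\alpha^2$, so the logarithmic factor in (1) can then be removed.

## 5 Conclusion

For linear drift and independent bounded noise, the distance from an SGD iterate to its Gaussian counterpart is controlled by the dimension and the size of one noise step. For bounded losses with Lipschitz fluctuations, this one fact yields the generalization bound for singular and nonsingular Hessians, at finite times and in the limit. We have not treated state-dependent noise or the separate results of [1] on noise insertion.

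## Appendix A. Proofs

### Proof of Proposition 1

*Proof.* The proposition follows from a statement about sums.

**Claim.** *Let $X_1,\dots,X_T$ be independent centered vectors in $\mathbb R^p$ with $\|X_t\|\le1$ and covariances $\mathbf C_t$. Let $Y_t\sim\mathcal N(0,\mathbf C_t)$ be independent. Then every 1-Lipschitz function $f$ satisfies*

$$\Big|\mathbb Ef\Big(\sum_{t=1}^TX_t\Big)-\mathbb Ef\Big(\sum_{t=1}^TY_t\Big)\Big|\le\kappa:=22p^{3/2}.$$

*Gaussian smoothing.* For $V\succ0$, let $f_V(x)=\mathbb Ef(x+V^{1/2}Z)$ with $Z\sim\mathcal N(0,I)$. Differentiating the Gaussian density $k$ times in a direction $v\ne0$ gives

$$\partial_v^kf_V(x)=(v^\top V^{-1}v)^{k/2}\,\mathbb E\big[f(x+V^{1/2}Z)\,\mathrm{He}_k(e^\top Z)\big].$$

Here $e$ is the unit vector along $V^{-1/2}v$, $\mathrm{He}_2(s)=s^2-1$ and $\mathrm{He}_3(s)=s^3-3s$. Since $\mathbb E\,\mathrm{He}_k(e^\top Z)^2=k!$,

$$\operatorname{Lip}(\partial_v^kf_V)\le\sqrt{k!}\,(v^\top V^{-1}v)^{k/2},\qquad k=2,3.\tag{3}$$

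*One replacement.* We prove the claim by induction on $T$, the case $T=0$ being trivial. Put

$$U_t=25p^2I+\mathbf C_1+\dots+\mathbf C_t,\qquad Y_0\sim\mathcal N(0,U_0+I),$$

and take all the random vectors independent. For $1\le t\le T$, define

$$h_t(x)=\mathbb Ef(Y_0+\dots+Y_{t-1}+x+X_{t+1}+\dots+X_T).$$

The Gaussian part has covariance $V=U_{t-1}+I$, and $V\succeq U_t$ because $\operatorname{tr}\mathbf C_t\le1$. We have

$$\partial_v^3h_t(x)=\mathbb E\,\partial_v^3f_V(x+X_{t+1}+\dots+X_T).$$

By the induction hypothesis, replacing these $T-t$ summands by $Y_{t+1},\dots,Y_T$ changes the right side by at most $\kappa\operatorname{Lip}(\partial_v^3f_V)$. After the replacement it equals $\partial_v^3f_{V'}(x)$, where $V'=V+\mathbf C_{t+1}+\dots+\mathbf C_T\succeq U_T$. Applying (3) to $V'$ with $k=2$ and to $V$ with $k=3$, we get

$$|\partial_v^3h_t(x)|\le\sqrt2\,\|v\|\,v^\top U_T^{-1}v+\sqrt6\,\kappa\,(v^\top U_t^{-1}v)^{3/2}\le\|v\|\,v^\top F_tv,\tag{4}$$

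where $F_t=\sqrt2\,U_T^{-1}+\sqrt6\,\kappa\,U_t^{-3/2}$. The last step is Jensen's inequality for $s^{3/2}$ in an eigenbasis of $U_t$.

Expand $h_t$ to second order at $0$. The first two moments of $X_t$ and $Y_t$ agree, so only the remainders contribute, and (4) gives

$$|\mathbb Eh_t(X_t)-\mathbb Eh_t(Y_t)|\le\tfrac16\,\mathbb E\big[\|X_t\|X_t^\top F_tX_t+\|Y_t\|Y_t^\top F_tY_t\big]\le\tfrac12\operatorname{tr}(F_t\mathbf C_t).\tag{5}$$

Here we used $\|X_t\|\le1$ and, for each eigenvector $w$ of $F_t$, the Cauchy–Schwarz bound $\mathbb E[\|Y_t\|(w^\top Y_t)^2]\le\sqrt3\,w^\top\mathbf C_tw$.

*Summation.* First, $\sum_t\operatorname{tr}(U_T^{-1}\mathbf C_t)=\operatorname{tr}\big(U_T^{-1}(U_T-U_0)\big)\le p$. Second,

$$\operatorname{tr}(U_t^{-3/2}\mathbf C_t)\le2\operatorname{tr}U_{t-1}^{-1/2}-2\operatorname{tr}U_t^{-1/2}.\tag{6}$$

To see this, let $(r_i,v_i)$ and $(s_j,w_j)$ be orthonormal eigensystems of $U_{t-1}$ and $U_t$. Convexity of $s^{-1/2}$ gives $s_j^{-3/2}(s_j-r_i)\le2r_i^{-1/2}-2s_j^{-1/2}$. Multiplying by $(v_i^\top w_j)^2$ and summing over $i,j$ gives (6).

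The right sides of (6) telescope to at most $2\operatorname{tr}U_0^{-1/2}=2/5$. The differences in (5) also telescope, because $\mathbb Eh_t(Y_t)=\mathbb Eh_{t+1}(X_{t+1})$. Removing $Y_0$ from the two end terms costs at most $2\mathbb E\|Y_0\|\le2\sqrt{26}\,p^{3/2}$. The quantity in the claim is therefore at most

$$2\sqrt{26}\,p^{3/2}+\frac p{\sqrt2}+\frac{\sqrt6}5\,\kappa\le11p^{3/2}+\frac\kappa2=\kappa.$$

This proves the claim.

*Application to SGD.* Condition on $S$ and put $A_t=I-\alpha_tH_S$, so that $\|A_t\|\le1$. For finite $T$,

$$\theta_T-\mathbb E\theta_T=-\sum_{t=0}^{T-1}\alpha_tA_{T-1}\cdots A_{t+1}(u_t-\mathbb Eu_t).$$

The summands are independent, centered and bounded by $\alpha B$, so the claim applies after scaling. For $T=\infty$, boundedness and convergence in law imply convergence of the means, the covariances and $\mathbb Ef(\theta_T)$. The inequality thus passes to the limit for each Lipschitz $f$. □

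### Proof of Lemma 1

*Proof.* Let $k=2n-1$, and let $\xi$ be an independent standard normal variable. For fixed $\theta$, Hoeffding's inequality gives

$$\mathbb E_Se^{k\Delta(\theta)^2}=\mathbb E_\xi\mathbb E_Se^{\sqrt{2k}\,\xi\Delta(\theta)}\le\mathbb E_\xi e^{k\xi^2/(4n)}=\sqrt{2n}.$$

By Markov's inequality, $\mathbb E_\pi e^{k\Delta^2}\le\sqrt{2n}/\delta$ with probability at least $1-\delta$. For every $Q$ of finite divergence, two applications of Jensen's inequality give

$$k\Delta(Q)^2\le\mathbb E_Q[k\Delta^2]\le D_{\rm KL}(Q\|\pi)+\log\mathbb E_\pi e^{k\Delta^2}.\qquad\square$$

### Proof of Lemma 2

*Proof.* Put $\varepsilon=\alpha B/\sqrt n$ and $\tau=2GK\sqrt{p/n}$. A maximal $\varepsilon$-separated subset of $\Theta$ is an $\varepsilon$-net. By comparing volumes, its size satisfies $N\le(1+2R/\varepsilon)^p=(\delta e^{K^2})^p$.

For two net points $x$ and $y$, the increment $\Delta(x)-\Delta(y)$ is an average of $n$ independent centered variables bounded by $G\|x-y\|$. By Hoeffding's inequality and a union bound over at most $N^2/2$ pairs, all these increments satisfy $|\Delta(x)-\Delta(y)|\le\tau\|x-y\|$, except with probability at most $N^2e^{-2pK^2}\le\delta$.

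Work on this event. Since $\Delta$ is $G$-Lipschitz on $\Theta$, rounding to the net gives, for all $x,y\in\Theta$,

$$|\Delta(x)-\Delta(y)|\le\tau(\|x-y\|+2\varepsilon)+2G\varepsilon\le\tau(\|x-y\|+3\alpha B).\tag{7}$$

Let $(X,Y)$ be a coupling of $P$ and $\hat P$. Then $\|\Pi X-\Pi Y\|\le2\|X-Y\|$. Indeed, if $\Theta$ is convex then $\Pi$ is 1-Lipschitz, while if $X\in\Theta$ then $\Pi X=X$ and $\|Y-\Pi Y\|\le\|Y-X\|$. Apply (7) to $\Pi X$ and $\Pi Y$, take expectations and minimize over couplings. Proposition 1 gives

$$|\Delta(P)-\Delta(\hat P)|\le\tau\big(2\mathcal W(P,\hat P)+3\alpha B\big)\le47\,\tau p^{3/2}\alpha B.\qquad\square$$

### Proof of Lemma 3

*Proof.* The divergence between the two Gaussians is

$$D_{\rm KL}(\hat P\|\bar P)=\frac12\sum_{i=1}^p(a_i-1-\log a_i)+\frac12(m_S-\theta^*)^\top\Sigma^{-1}(m_S-\theta^*).$$

The function

$$q(a)=\frac{a-1-\log a}{(a-1)^2}=\int_0^1\frac{s\,\mathrm ds}{1+s(a-1)}$$

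is decreasing on $(0,\infty)$. Hence the sum is at most $q(a_*)\sum_i(a_i-1)^2$. By Markov's inequality, this is at most $q(a_*)M/\delta$ with probability at least $1-\delta$. □

### Proof of Theorem 1

*Proof.* We have $|\Delta(P)|\le|\Delta(\hat P)|+|\Delta(P)-\Delta(\hat P)|$. Lemma 1 with $Q=\hat P$, Lemma 2 and a union bound give the second assertion. Taking $\pi=\bar P$ and adding Lemma 3 gives the first. □

### Proof of Corollary 1

*Proof.* Taking expectations in the recursion and letting $t\to\infty$ gives $H_S(m_S-\theta_S^*)=0$, so $m_S=\theta_S^*$. Write $\lambda=\lambda_{\min}(H_S)$. By independence of the noise,

$$\operatorname{tr}\Sigma_S\le\alpha^2B^2\sum_{j\ge0}(1-\alpha\lambda)^{2j}\le\frac{\alpha B^2}\lambda.$$

By Cauchy–Schwarz, $p^2\le\operatorname{tr}(\Sigma_S)\operatorname{tr}(\Sigma_S^{-1})$. Therefore $p^2\alpha B\le\alpha^2B^3\operatorname{tr}(\Sigma_S^{-1})/\lambda$, and we substitute this in (2). □
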